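\documentclass[aps,prd,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\SU}[1]{\mathrm{SU}(#1)}
\newcommand{\DU}{\mathcal{D}U}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\comb}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Retr}{Re\,tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Optimal depth of $\SU{N}$ gauge equivariant flows in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many local plaquette coupling layers are required to sample two-dimensional $\SU{N}$ lattice gauge theory. For $V$ sites and inverse coupling $\beta$, with $V/\beta$ large, the least depth that achieves a fixed acceptance rate is $\sqrt{\beta\log(V/\beta)}$ up to constant factors. The same law governs the effective sample size and the training loss when $V\ge\beta^2$. The lower bound comes from confinement. The upper bound is an explicit stack of spectral flows.
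\end{abstract}

\maketitle

\section{Introduction}

Flow-based samplers generate lattice field configurations by passing a simple prior through a stack of invertible layers~\cite{Albergo}. For gauge theories, Refs.~\cite{Kanwar,Boyda} introduced layers that transform the eigenvalues of a plaquette, conditioned on nearby plaquettes, and absorb the change in one link. With 48 such layers, Boyda \emph{et al.}~\cite{Boyda} sampled two-dimensional $\SU{2}$ and $\SU{3}$ gauge theory on a $16\times16$ lattice. This theory is ultralocal: up to finite-volume corrections its plaquette spectra are independent, and one spectral flow can produce the distribution of one plaquette exactly. It is therefore natural to ask why a deep stack is needed at all. Would a fixed number of ideal layers suffice at every volume and coupling, and if not, how many are needed?

Here, we show that the required number of layers is of order
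\begin{equation}\label{eq:law}
  \sqrt{\beta\,\log(V/\beta)},
\end{equation}
where $V$ is the number of sites and $\beta$ is the inverse coupling. Below a constant multiple of this depth, every model fails, however wide its networks and however well it is trained. Above another constant multiple, there are nearly perfect models. At fixed coupling the depth must thus grow with the volume, but only as $\sqrt{\log V}$. At a fixed, large physical volume it is proportional to the inverse lattice spacing.

Ref.~\cite{Boyda} noted that a fixed model degrades exponentially with the volume, and left the scaling with the lattice spacing to experiment. Later studies developed the first observation and investigated scaling numerically~\cite{DelDebbio,Scaling}. They do not determine the best quality available at a given depth. Exact trivializing maps exist on every finite lattice~\cite{Luscher}, and two-dimensional gauge theory has been sampled using multiscale models and global changes of variables~\cite{Multiscale,Singha,Komijani}. These constructions are not stacks of local layers. We know of no earlier pair of matching bounds on the depth of a gauge equivariant flow as a function of volume and coupling.

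The models are defined, and the result is stated precisely, in Sec.~\ref{sec:setup}. In Sec.~\ref{sec:lower}, we explain why shallow models miss the area law and how this limits their quality. In Sec.~\ref{sec:upper}, we construct models of optimal depth, which is the larger part of the work. The supporting proofs are given in the appendices.

\section{Flow-based sampling with local coupling layers}\label{sec:setup}

\subsection{Target density and model quality}

Let $G=\SU{N}$ with $N\ge2$, and let $d=N^2-1$. We work on a periodic $L\times L$ lattice with $V=L^2$ plaquettes $P_x$, all oriented counterclockwise. Distances between plaquettes are measured in the maximum norm, and two plaquettes are adjacent if they share a link. Densities are taken with respect to normalized Haar measure. The Wilson action with $\beta\ge1$ gives the target
\begin{equation}
  p(U)=\frac{\Pi(U)}{Z},\qquad \Pi(U):=\prod_x\mu(P_x),\qquad
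  \mu(P)\propto e^{\frac{\beta}{N}\Retr P},\quad \int\mu\,dP=1 .
\end{equation}
We write $u:=\frac1N\int\mu(P)\Retr P\,dP$. The string tension $-\log u$ is of order $1/\beta$, so
\begin{equation}
  \nu:=V/\beta
\end{equation}
measures the physical volume.

For a model density $q$, let $w=p/q$ be the reweighting factor of a sample from $q$, and let $w'$ be an independent copy. The acceptance rate of the flow-based Markov chain in equilibrium, the effective sample size, and the training loss are
\begin{equation}\label{eq:quality}
  \Acc=\langle\min(w,w')\rangle_q,\qquad
  \ESS=1/\langle w^2\rangle_q,\qquad
  \KL=-\langle\log w\rangle_q .
\end{equation}

\subsection{Coupling layers}

Following Ref.~\cite{Boyda}, a \emph{kernel} is an invertible map $h:G\to G$ that commutes with conjugation. It is a spectral flow, which moves the eigenvalues within their cell and fixes the eigenvectors. Our kernels are homeomorphisms that restrict to diffeomorphisms of the regular matrices (those with distinct eigenvalues), with a Jacobian $J_h$ bounded away from zero and infinity.

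A \emph{gate} acts on two adjacent plaquettes, an active one $x$ and a passive one $y$. It updates their common link so that $P_x\to h(P_x)$, and its Jacobian is $J_h(P_x)$. A \emph{layer} is a set of gates whose active and passive plaquettes are all distinct. The remaining plaquettes are frozen. The kernel of each gate may depend continuously on the spectra of the frozen plaquettes within a fixed distance $s\ge3$ of the active one.\footnote{For $N=2,3$ the spectrum is determined by the trace.} A \emph{model of depth $n$} is the density obtained by applying $n$ layers to the Haar prior.

To isolate the role of depth, we do not limit the number of parameters in a layer, and we allow the masks and context functions to vary with position. The lower bound below applies in particular to convolutional networks with shared weights. The upper bound makes use of the extra freedom.

\subsection{The depth law}

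Throughout, $c$ and $C$ denote positive constants that depend only on $N$ and $s$ and may change from line to line.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a $\nu_0=\nu_0(N,s,\epsilon)$ such that the following holds for all $\beta\ge1$ and $\nu\ge\nu_0$.
\begin{enumerate}
\item Every model of depth at most $c\sqrt{\beta\log\nu}$ has $\Acc\le\epsilon$, $\ESS\le\epsilon$, and $\KL\ge1/\epsilon$.
\item Some model of depth at most $C\sqrt{\beta\log\nu}$ has $\Acc\ge1-\epsilon$. If $V\ge\beta^2$, it also has $\ESS\ge1-\epsilon$ and $\KL\le\epsilon$.
\end{enumerate}
\end{thm}

The same estimates show that the best loss per site falls as a Gaussian in the depth.

\begin{coro}\label{cor:rate}
Let $D(n,L)$ be the infimum of $\KL$, or of $-\log\ESS$, over models of depth $n$. There is a constant $C_1$ such that, whenever $n^2\ge C_1\beta\log(2\beta)$,
\begin{equation}
  e^{-Cn^2/\beta}\le\liminf_{L\to\infty}\frac{D(n,L)}{V}
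  \le\limsup_{L\to\infty}\frac{D(n,L)}{V}\le e^{-cn^2/\beta}.
\end{equation}
\end{coro}

\section{Wilson loops in shallow models}\label{sec:lower}

Correlations between plaquette spectra put no constraint on the depth in this theory. Wilson loops do.

\begin{prop}\label{prop:loops}
Consider a model of depth $n$, let $b=2n(s+1)+1$, and suppose that $L\ge4b$. Under the model, every traced $b\times b$ Wilson loop has expectation exactly zero. Such loops are independent if their centers are at pairwise distance at least $2b$.
\end{prop}

The proof inserts a center vortex~\cite{tHooft} in the middle of the loop before the flow is applied. This preserves the prior and multiplies the loop by $e^{\pm2\pi i/N}$. The layers cannot react, because information about the vortex does not reach the loop in $n$ steps. Similar light-cone arguments limit the preparation of topologically ordered quantum states~\cite{BHV}.

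In the target theory, the normalized loop has expectation $u^{b^2}$, up to finite-volume corrections. The discrepancy is small, but a single configuration contains of order $V/b^2$ independent copies of it. It therefore becomes visible once $Vu^{2b^2}/b^2$ is large.

\begin{thm}\label{thm:lower}
In the setting of Proposition~\ref{prop:loops}, suppose that $\nu\ge2$, and let $\Gamma=Vu^{2b^2}/(128\,b^2)$. Then
\begin{equation}
  \Acc\le Ce^{-\Gamma},\qquad \ESS\le Ce^{-\Gamma},\qquad \KL\ge\Gamma-C .
\end{equation}
\end{thm}

Both statements are proved in Appendix~\ref{app:lower}. Appendix~\ref{app:single} shows that $u\ge e^{-C/\beta}$. If $n\le c\sqrt{\beta\log\nu}$ with $c$ small and $\nu$ large, it follows that $L\ge4b$ and $u^{2b^2}\ge\nu^{-1/2}$. Hence $\Gamma\ge c\sqrt\nu/\log\nu$, which proves the first part of Theorem~\ref{thm:main}. Letting $L\to\infty$ at fixed $n$, and using $b^2\le\beta e^{b^2/\beta}$, gives the lower bound in Corollary~\ref{cor:rate}.

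\section{Models of optimal depth}\label{sec:upper}

We write $f_*F$ for the pushforward of a possibly unnormalized density $F$ by a flow $f$. This operation preserves inequalities, and factors that do not involve the updated links are unaffected by it.

\subsection{Defects}\label{sec:defects}

There is a kernel $h$ that maps the Haar measure to $\mu$ (Appendix~\ref{app:single}). If $F$ does not depend on the link shared by $x$ and $y$, the gates with $x$ active and $y$ passive therefore act as
\begin{equation}\label{eq:rule}
  h:\ F\mapsto F\,\mu(P_x),\qquad h^{-1}:\ F\,\mu(P_x)\mapsto F .
\end{equation}
Divide the lattice into rectangular blocks with sides of order $R$. In each block choose a plaquette $o$ and a tree of adjacent plaquettes, of height at most $CR$, that spans the block and is rooted at $o$. Apply $h$ to every plaquette other than $o$, with its parent passive, working from the leaves inward. By Eq.~\eqref{eq:rule}, after $CR$ layers the density is exactly
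\begin{equation}\label{eq:q0}
  q_0(U)=\Pi(U)\Big/\prod_{\text{blocks}}\mu(P_o).
\end{equation}
This is a blockwise version of the familiar sampler that omits one plaquette (see, e.g., Ref.~\cite{Komijani}). It leaves in each block one uniformly distributed plaquette, which we call a \emph{defect}. By itself it is a poor model unless $R$ is of order $L$.

\subsection{Absorbing a defect}

Eq.~\eqref{eq:rule} also allows a defect to be moved along any path. A defect does no harm if it is moved to a place where the \emph{target} has a uniform plaquette. Such places exist in a probabilistic sense, because $\mu$ is a mixture in which the uniform density has weight $\min\mu$. This is the splitting idea used for Markov chains in Refs.~\cite{Nummelin,AthreyaNey}.

The weight $\min\mu$ is exponentially small in $\beta$, which is far too small for Eq.~\eqref{eq:law}. The main step in our construction is to collect the flux of order $\beta$ plaquettes into one, so that the uniform component has weight of order one. Let $\ell=\lceil\sqrt\beta\,\rceil$, and define the \emph{comb}
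\begin{equation}\label{eq:comb}
  \comb=\{(i,j):2\le i\le2\ell,\ j=2,4,\dots,2\ell\}\cup\{(2,j):1\le j\le2\ell\}.
\end{equation}
It consists of $2\ell^2$ plaquettes. We call the plaquette $(2,2)$ its \emph{head}.

\begin{prop}\label{prop:comb}
There is a flow $\Phi$ of depth at most $C\ell$, with fixed kernels and updating only links shared by two plaquettes of $\comb$, such that almost everywhere
\begin{equation}\label{eq:minor}
  \Phi_*\Big[\prod_{x\in\comb}\mu(P_x)\Big]\ \ge\prod_{x\in\comb\setminus\{\mathrm{head}\}}g_x(P_x).
\end{equation}
The $g_x$ are positive continuous class functions, and $m:=\prod_x\int g_x\,dP\ge c$ uniformly in $\beta\ge1$.
\end{prop}

The right-hand side does not involve the head, so it is the required uniform component. The flow $\Phi$ is a non-abelian version of the decomposition of a Gaussian random walk into its endpoint and an independent bridge. It is constructed in Appendix~\ref{app:comb}.

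Now place $k^2$ combs in each block, so that $R$ is of order $k\sqrt\beta$. Starting from $q_0$, the model proceeds as follows:
\begin{enumerate}
\item Apply $\Phi$ to each comb, and use an auxiliary uniform variable to decide whether the comb lies in its uniform component.
\item In each block, select the first comb that does, if there is one.
\item Move the defect to the head of that comb, where it is absorbed.
\item Undo the first step.
\end{enumerate}
A block \emph{fails} if none of its combs can be selected, which has probability at most $e^{-ck^2}$. Appendix~\ref{app:absorb} shows that the reweighting factor is exactly
\begin{equation}\label{eq:w}
  w=\frac1Z\prod_{\text{failed blocks}}\mu(P_o).
\end{equation}
The failure probability is exponentially small in the area of a block, while the depth is proportional to its side. This is the origin of the square root in Eq.~\eqref{eq:law}.

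\subsection{Realization by coupling layers}

The procedure above uses auxiliary variables, as in augmented flows~\cite{Huang}, and decisions that involve a whole block. Neither is available in a plaquette coupling layer. Appendix~\ref{app:aux} removes both at the cost of a constant factor in depth. Decisions are passed between nearby auxiliary variables and afterwards erased, as in reversible computation~\cite{Bennett}. The auxiliary variables are then stored in the low-order digits of plaquette eigenvalues. Low-order digits were used for a related purpose in Ref.~\cite{Koehler}, to obtain approximation in Wasserstein distance. Here we must control the reweighting factors themselves.

\begin{thm}\label{thm:upper}
For every integer $k$ with $1\le k\le\sqrt\nu/6$, there is a model of depth at most $Ck\sqrt\beta$ with
\begin{equation}\label{eq:upper}
  1-\Acc\le C\nu e^{-ck^2},\qquad
  -\log\ESS\le C\beta^d\nu e^{-ck^2},\qquad
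  \KL\le C\beta\nu e^{-ck^2}.
\end{equation}
\end{thm}

Taking $k$ to be a large multiple of $\sqrt{\log\nu}$ proves the second part of Theorem~\ref{thm:main}, since $V\ge\beta^2$ means $\beta\le\nu$. Taking $k=\lfloor n/(C\sqrt\beta)\rfloor$ gives the upper bound in Corollary~\ref{cor:rate}.

\section{Outlook}

In two dimensions, the necessary and sufficient depth of a local plaquette flow is set by the string tension. A model must see across a square whose area is large enough that the area law, averaged over the lattice, is lost in the noise. In particular, no stack of fixed depth is exact on all volumes, although the theory is ultralocal. The exponential degradation with volume is nevertheless cured by a very slow growth in depth.

Several questions remain. The constants in our two bounds do not match, and we have not tracked their dependence on $N$. When $V<\beta^2$, the matching upper bound in Theorem~\ref{thm:main} concerns only the acceptance rate. Our models use position-dependent context functions and kernels with fine structure, so we make no claim about parameter counts, weight sharing, or what gradient descent will find. Corollary~\ref{cor:rate} does give a benchmark for trained models, whose loss per site can be compared with a Gaussian in $n/\sqrt\beta$. Finally, in higher dimensions a link borders more than two plaquettes, so defects cannot be moved freely and an upper bound would need a different mechanism.

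\appendix

\section{Estimates for a single plaquette}\label{app:single}

For $X\in\mathfrak{su}(N)$ with eigenvalues $i\theta_1,\dots,i\theta_N$, define
\begin{equation}
  |X|^2=\sum_i\theta_i^2,\qquad a(X)=\max_i\theta_i-\min_i\theta_i,\qquad
  \omega(X)=\prod_{i<j}\left(\frac{\sin\frac12(\theta_i-\theta_j)}{\frac12(\theta_i-\theta_j)}\right)^2 .
\end{equation}
The function $a$ is a norm, and $a(X)\le\sqrt2\,|X|$. Every $P\in G$ equals $e^X$ for some $X$ with $a(X)\le2\pi$, and the ordered $\theta_i$ are then the coordinates of $P$ in the canonical cell. Thus $a(P):=a(X)$ and $|P|:=|X|$ are continuous class functions. The latter is the distance to the identity in the bi-invariant metric. The exponential map is $1$-Lipschitz. It maps $\{a<2\pi\}$ diffeomorphically onto a set of full measure, on which $dP=v^{-1}\omega(X)\,dX$ with $v$ the Riemannian volume of $G$. We set
\begin{equation}
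  \gamma_\tau(P):=v\,(\pi\tau)^{-d/2}e^{-|P|^2/\tau},\qquad \tau_0:=2N/\beta ,
\end{equation}
and refer to $\tau$ as the variance of $\gamma_\tau$.

We use two standard rules for integration over links~\cite{Migdal}. First, for class functions $f_x$ on a \emph{proper} subset of the plaquettes,
\begin{equation}\label{eq:peel}
  \int\DU\prod_xf_x(P_x)=\prod_x\int f_x\,dP .
\end{equation}
To see this, integrate over a link that separates the subset from its complement, and repeat. Second, consider a connected set of $n$ plaquettes, each carrying a factor $\mu$. Integrating over the links crossed by a spanning tree of the set gives the convolution power $\mu^{*n}$, evaluated on a product of the remaining links. For a square this product is the boundary loop. Writing $\mu=\sum_\sigma d_\sigma u_\sigma\chi_\sigma$ in terms of irreducible characters of dimension $d_\sigma$, one also has $Z=\sum_\sigma u_\sigma^V$.

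\begin{lemma}\label{lem:single}
For $\beta\ge1$:
\begin{enumerate}
\item $\mu\ge e^{-C/\beta}\gamma_{\tau_0}$, $\;e^{-2\beta}\le\mu\le C\beta^{d/2}$, and $u\ge e^{-C/\beta}$;
\item $\mu^{*n}\le C$ for $n\ge\beta$, and $1\le Z\le1+Ce^{-c\nu}$ for $\nu\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding $\mu$ in powers of $\tr P$ and $\tr P^\dagger$ shows that all $u_\sigma\ge0$ and that $u>0$. Laplace's method gives $u=1-O(1/\beta)$ and
\[
  \int e^{-\frac\beta N\Retr(1-P)}dP=v^{-1}(\pi\tau_0)^{d/2}\big(1+O(1/\beta)\big).
\]
Together with $0\le\Retr(1-P)\le\min(2N,|P|^2/2)$, this proves the first part.

Let $H_t=\sum_\sigma d_\sigma e^{-t\lambda_\sigma}\chi_\sigma$ be the heat kernel, where the $\lambda_\sigma$ are the Casimir eigenvalues. Since $G$ has nonnegative Ricci curvature, $H_t(P)\le Ct^{-d/2}e^{-|P|^2/5t}$ for $t\le N$~\cite{LiYau}. Hence $\mu\ge cH_{t}$ for $t=\tau_0/5$. The difference is nonnegative and has mass $1-c$, so
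\[
  u_\sigma\le1-c+ce^{-t\lambda_\sigma}\le e^{-c'\min(1,\lambda_\sigma/\beta)} .
\]
For $n\ge\beta$, splitting the character sum at $\lambda_\sigma=\beta$ gives
\[
  \sup\mu^{*n}=\sum_\sigma d_\sigma^2u_\sigma^n\le\sum_\sigma d_\sigma^2e^{-c'\lambda_\sigma}+e^{-c'(n-1)}\mu(1)\le C .
\]
The trivial representation contributes $1$ to $Z$, and all others have $u_\sigma\le e^{-c/\beta}$. With $n=\lceil\beta\rceil$ we obtain $0\le Z-1\le Ce^{-c(V-n)/\beta}$.
\end{proof}

The kernel $h$ in Eq.~\eqref{eq:rule} is given by Moser's method~\cite{Moser}. Let $\varphi$ be a class function solving $\Delta\varphi=1-\mu$, and let $h_\lambda$, $0\le\lambda\le1$, be the flow of the vector field $\nabla\varphi/(1-\lambda+\lambda\mu)$. This is a smooth family of conjugation equivariant diffeomorphisms with $h_0=\mathrm{id}$. By the continuity equation, $h_\lambda$ maps the uniform density to $1-\lambda+\lambda\mu$. We take $h=h_1$.

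\section{Proof that shallow models fail}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:loops}]
Let $\varrho=n(s+1)$, and let the loop enclose the plaquettes within distance $\varrho$ of $x$. Choose $x'$ in the same row at distance $2b$ from $x$. Set $z_e=e^{2\pi i/N}$ on the links $e$ crossed by a straight segment from $x$ to $x'$, and $z_e=1$ elsewhere. The map $U\to zU$ preserves the prior and changes no plaquette except $x$ and $x'$.

Run the flow on both $U$ and $zU$. At any stage, call a plaquette \emph{good} if it is neither $x$ nor $x'$ and each of its links $e$ differs between the two runs by the factor $z_e$. A good plaquette has the same matrix value in both runs. A layer multiplies each link of a plaquette $y$ by a function of the plaquettes within distance $s+1$ of $y$. If these are all good, then $y$ remains good.

After $n$ layers, every plaquette farther than $\varrho$ from both $x$ and $x'$ is therefore good. This includes all plaquettes bordering the loop from outside. The loop crosses the segment once, so its trace differs between the runs by a fixed factor $e^{\pm2\pi i/N}$. The two runs have the same distribution, and the expectation must vanish.

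By the same locality, the loop depends only on input links belonging to plaquettes within distance $2\varrho$ of $x$. For centers at distance at least $2b=4\varrho+2$, these sets of links are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Place $M=\lfloor L/2b\rfloor^2\ge V/16b^2$ squares of side $b$ on a grid of spacing $2b$. Let $X_i\in[-1,1]$ be $\frac1N\Retr$ of the $i$th boundary loop, and let $E$ be the event $\frac1M\sum_iX_i>u^{b^2}/2$.

The mean of $M$ independent variables in $[-1,1]$ deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-Mt^2/2}$~\cite{Hoeffding}. Proposition~\ref{prop:loops} thus gives $q(E)\le e^{-\Gamma}$.

The complement of the squares is connected and contains at least $3V/4\ge\beta$ plaquettes. Integrating $p$ over a spanning tree of this complement replaces its factors by a function bounded by $C$, by Lemma~\ref{lem:single}. Integrating inside each square gives $\mu^{*b^2}$ of its boundary loop. The loops share no links and $Z\ge1$. Hence the joint law of the $X_i$ under $p$ is at most $C$ times that of independent variables with mean $u^{b^2}$, and $p(E^c)\le Ce^{-\Gamma}$.

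It remains to use three elementary inequalities:
\[
  \Acc\le q(E)+p(E^c),\qquad
  \ESS\le\frac{q(E)}{p(E)^2},\qquad
  \KL\ge q(E^c)\log\frac1{p(E^c)}-\log2 .
\]
For the first, bound $\min(w,w')$ by $w'$ when the first sample is in $E$, and by $w$ otherwise. The second is the Cauchy--Schwarz inequality applied to $p(E)=\langle w1_E\rangle_q$. The third follows by restricting the divergence to the partition $\{E,E^c\}$. These give the theorem when $\Gamma$ exceeds a constant, and otherwise it is trivial.
\end{proof}

\section{Proof that a comb has a uniform component}\label{app:comb}

\subsection{Radial kernels}

A smooth increasing diffeomorphism $\psi$ of $[0,2\pi]$ defines the \emph{radial kernel} with profile $\psi$,
\begin{equation}\label{eq:radial}
  e^X\mapsto e^{X'},\qquad X'=\frac{\psi(a)}{a}X,\qquad
  J=\psi'(a)\left(\frac{\psi(a)}a\right)^{d-1}\frac{\omega(X')}{\omega(X)},
\end{equation}
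where $a=a(X)\le2\pi$. It moves points of the canonical cell along rays from the vertex that represents the identity. Its inverse is the radial kernel with profile $\psi^{-1}$.

\begin{lemma}\label{lem:radial}
If $A^{-1}\le\psi'\le A$, then $|\log J|$ is bounded in terms of $A$ and $N$ only. If $\psi(a)\le a$, then $\omega(X')\ge\omega(X)$.
\end{lemma}

\begin{proof}
On $[0,2\pi]$, $\sin(\theta/2)/(\theta/2)$ is decreasing and comparable to $2\pi-\theta$. Monotonicity gives the second claim. For the first, write a difference of eigenvalue angles as $\theta=\xi a$ with $\xi\in[0,1]$, so that $2\pi-\theta=2\pi(1-\xi)+\xi(2\pi-a)$. Both $\psi(a)/a$ and $(2\pi-\psi(a))/(2\pi-a)$ lie in $[A^{-1},A]$, so every factor in $J$ is bounded above and below.
\end{proof}

\subsection{Merging two plaquettes}

Fix $C_0>0$ such that $\omega(X)\ge e^{-C_0|X|^2}$ whenever $a(X)\le3\pi/2$, and let $\tau_*=\min\{1/C_0,1/(4d)\}$. The next lemma merges a plaquette $x$ into its neighbor $y$. What matters is that the mass lost is controlled by the \emph{smaller} of the two variances.

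\begin{lemma}\label{lem:merge}
Let $x$ and $z$ be distinct plaquettes adjacent to $y$, and let $f$ be a positive continuous class function. Suppose that $0<\tau_1\le\min(\tau_2,\tau_*)$, and set $\tau_1'=\tau_1/(1+C_0\tau_1)$ and $\tau=\tau_1'+\tau_2$. There is a composition $\phi$ of four gates, with fixed kernels and acting on the links $xy$ and $yz$, such that almost everywhere
\begin{equation}\label{eq:merge}
  \phi_*\big[\gamma_{\tau_2}(P_x)\,\gamma_{\tau_1}(P_y)\,f(P_z)\big]\ \ge\ g(P_x)\,\gamma_\tau(P_y)\,f(P_z).
\end{equation}
Here $g\ge0$ is a continuous class function with $\int g\,dP\ge e^{-C\tau_1}$.
\end{lemma}

\begin{proof}
Let $\kappa=\tau_1'/\tau\le1/2$ and $\tau_3=\tau_1'\tau_2/\tau\le\tau_1$. We will choose $\delta$ small and then $\eta$ much smaller. Define
\[
  g(e^{\delta Y})=e^{-\tau_1}\,v\,\delta^{-d}\left(\frac{\tau_1'}{\pi\tau_1\tau_3}\right)^{d/2}e^{-|Y|^2/\tau_3}\,\zeta(|Y|)
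\]
for $|Y|\le1$, and $g=0$ elsewhere. Here $\zeta$ is a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ at $1$. By Markov's inequality, the normalized Gaussian $e^{-|Y|^2/\tau_3}$ has mass at most $2d\tau_3$ outside $|Y|\le1/2$. Therefore $\int g\,dP\ge e^{-C\tau_1}$ for small $\delta$.

We specify $\phi^{-1}$ by listing its gates in order. Each has a radial kernel, whose profile is extended smoothly outside the stated range.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}l}
\hline
gate & active & passive & $\psi(a)$ & range\\
\hline
1 & $y$ & $z$ & $(1-\sqrt\delta)\,a$ & $a\le2\pi-\eta$\\
2 & $y$ & $x$ & $a/2$ & $a\le2\pi-\sqrt\delta$\\
3 & $x$ & $y$ & $2(1-\delta\kappa)\,a$ & $a\le\pi-\sqrt\delta/4$\\
4 & $y$ & $x$ & $a/\delta$ & $a\le3\pi\delta/2$\\
\hline
\end{tabular}
\end{center}
The first profile is chosen convex, and the other three do not depend on $\eta$. The left-hand side of Eq.~\eqref{eq:merge} is the bracket evaluated after these gates, multiplied by their Jacobians $J_1J_2J_3J_4$.

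Base $P_x$ and $P_y$ at that end of their common link for which $P_xP_y$ does not depend on this link. It suffices to consider $P_x=e^{\delta Y}$ with $|Y|\le1$, and $P_y=e^W$ with $a(W)<2\pi$. Gate 1 gives $P_y=e^{W_1}$ with $W_1=W+O(\sqrt\delta)$, and moves $P_z$ by $O(\sqrt\delta)$. By convexity and Lemma~\ref{lem:radial},
\[
  J_1\ge\psi'(a(W))\,(1-\sqrt\delta)^{d-1}\ge(1-\sqrt\delta)^d .
\]

\emph{Case 1: $a(W_1)\le2\pi-\sqrt\delta$.} Gate 2 gives
\[
  P_y=e^{W_1/2},\qquad P_x=e^{\delta Y}e^{W_1/2}=e^{W_2},\qquad W_2=W_1/2+O(\delta),
\]
because the logarithm is smooth near $\{a\le\pi\}$. Thus $W_2$ is in the stated range of gate 3, after which
\[
  P_y=e^{-2(1-\delta\kappa)W_2}\,e^{W_2}e^{W_1/2}=e^{2\delta\kappa W_2}e^{\delta Y'},\qquad
  Y':=-e^{-W_1/2}\,Y\,e^{W_1/2}.
\]
Hence $P_y=e^{\delta X}$ with $X=\kappa W+Y'+O(\sqrt\delta)$ and $|Y'|=|Y|$. The Jacobians of these two gates nearly cancel:
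\[
  J_2J_3=(1-\delta\kappa)^d\,\frac{\omega(W_1/2)}{\omega(W_2)}\,
  \frac{\omega\big(2(1-\delta\kappa)W_2\big)}{\omega(W_1)}=1+O(\sqrt\delta).
\]
Indeed, the arguments in each ratio differ by $O(\delta)$, and $\log\omega$ has Lipschitz constant $O(\delta^{-1/2})$ on $\{a\le2\pi-\sqrt\delta/2\}$.

Since $a(X)\le\pi+\sqrt2+O(\sqrt\delta)<3\pi/2$, gate 4 gives $P_y=e^X$ and $P_x=e^{\delta Y}e^{W_1}e^{-X}$, with $J_4\ge\delta^{-d}e^{-C_0|X|^2}$. The exponential map is $1$-Lipschitz, so
\[
  |P_y|=|X|=|\kappa W+Y'|+O(\sqrt\delta),\qquad
  |P_x|\le|(1-\kappa)W-Y'|+O(\sqrt\delta).
\]
We now use $1/\tau_1'=1/\tau_1+C_0$ and the identity
\[
  \frac{|\kappa W+Y'|^2}{\tau_1'}+\frac{|(1-\kappa)W-Y'|^2}{\tau_2}=\frac{|W|^2}{\tau}+\frac{|Y|^2}{\tau_3}.
\]
They show that the left-hand side of Eq.~\eqref{eq:merge} is at least
\[
  (1-o(1))\,v^2\,(\pi^2\tau_1\tau_2)^{-d/2}\,\delta^{-d}\,e^{-|W|^2/\tau-|Y|^2/\tau_3}\,f(P_z)
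\]
as $\delta\to0$, uniformly in the configuration and in $\eta$. Because $\tau\tau_3=\tau_1'\tau_2$, this dominates the right-hand side once $1-o(1)\ge e^{-\tau_1}$. We fix such a $\delta$.

\emph{Case 2: $a(W_1)>2\pi-\sqrt\delta$.} For the first profile, the convex function $\psi(a)-(1-\sqrt\delta)a$ vanishes at $2\pi-\eta$ and exceeds $\sqrt\delta$ at $a(W)$. Hence $\psi'(a(W))\ge\sqrt\delta/\eta$. The bracket and $J_2J_3J_4$ are bounded below, and the right-hand side is bounded above, independently of $\eta$. The inequality therefore holds for small $\eta$.
\end{proof}

\subsection{Merging the comb}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
If $2\ell\tau_0>\tau_*$, then $\beta\le C$. In that case take $\Phi=\mathrm{id}$ and bound the factor at the head below by $e^{-2\beta}$.

Otherwise, use Lemma~\ref{lem:single} to replace $\mu$ by $\gamma_{\tau_0}$ at every plaquette of $\comb$ except $(2,1)$. This costs a factor $e^{-2C\ell^2/\beta}\ge c$. Then apply Lemma~\ref{lem:merge} in two stages:
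\begin{enumerate}
\item In all rows $j=2,4,\dots,2\ell$ in parallel, merge $(i+1,j)$ into $(i,j)$ for $i=2\ell-1,\dots,2$. Take $z=(i-1,j)$ if $i>2$, and $z=(2,j-1)$ if $i=2$.
\item Merge $(2,j+1)$ into $(2,j)$ for $j=2\ell-1,\dots,2$, with $z=(2,j-1)$.
\end{enumerate}
In each merge, $f$ is the factor currently carried by $z$. Once a plaquette has acquired its factor $g$, none of its links is updated again. The total depth is at most $16\ell$.

Since $\tau_1/2\le\tau_1'\le\tau_1$, every row ends the first stage with the same variance $\tau_r\in[\ell\tau_0/2,\,2\ell\tau_0]$, and $\tau_r\ge\tau_0$. In the first stage $\tau_1=\tau_0\le\tau_2$. In the second stage $\tau_1\in\{\tau_0,\tau_r\}$ and $\tau_2\ge\tau_r$. The hypotheses of Lemma~\ref{lem:merge} therefore hold throughout.

The sum of $\tau_1$ over all merges is at most $2\ell^2\tau_0+\ell\tau_r\le4\ell^2\tau_0$, and $\ell^2\tau_0\in[2N,8N]$. The product of the masses $\int g\,dP$ is thus at least $c$. The head ends with a variance between $\ell^2\tau_0/4$ and $2\ell^2\tau_0$, so its factor is bounded below by $c$ on all of $G$. Absorbing the constants into the factor at $(2,1)$ gives Eq.~\eqref{eq:minor}.

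Finally, the left-hand side of Eq.~\eqref{eq:minor} has a positive lower bound. We may therefore replace each $g_x$ by its maximum with a sufficiently small positive constant.
\end{proof}

\section{Details of defect absorption}\label{app:absorb}

A \emph{tile} is a square of plaquettes $(i,j)$ with $0\le i,j\le2\ell+1$. It contains three disjoint sets:
\begin{enumerate}
\item the comb of Eq.~\eqref{eq:comb};
\item the \emph{streets}, consisting of the plaquettes with $i=0$ or $j=0$, together with $(1,2)$;
\item the \emph{registers}, with $i$ and $j$ both odd, which are used in Appendix~\ref{app:aux}.
\end{enumerate}
Let $R=k(2\ell+2)\le6k\sqrt\beta\le L$. Divide the lattice into $B\le\nu$ blocks with sides in $[R,2R)$, and place a $k\times k$ array of tiles in each. Choose the defect $o$ on a street, and produce $q_0$ as in Sec.~\ref{sec:defects}.

Give each tile $\alpha$ an auxiliary variable $t_\alpha\in\mathbb{R}/\mathbb{Z}$, uniform under both the prior and the target. Let $F_\alpha$ be the product of the factors $\mu$ on its comb, let $\Phi_\alpha$ be the flow of Proposition~\ref{prop:comb}, and let $g_\alpha$ be the right-hand side of Eq.~\eqref{eq:minor}. Define
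\begin{equation}\label{eq:r}
  r_\alpha:=\frac{g_\alpha}{2\,\Phi_{\alpha*}F_\alpha}\circ\Phi_\alpha,
  \qquad\text{so that}\qquad \Phi_{\alpha*}(r_\alpha F_\alpha)=g_\alpha/2 .
\end{equation}
Almost everywhere, $r_\alpha\in[r_0,1/2]$ for some $r_0>0$. The tile \emph{succeeds} if $t_\alpha\in[0,r_\alpha(U))$, and a block fails if none of its tiles succeeds.

Choose a smooth family of increasing circle diffeomorphisms $\phi_r$, $r\in[r_0,1/2]$, with $\phi_r(t)=t/(2r)$ on $[0,r]$. Let $\Lambda$ apply $t_\alpha\to\phi_{r_\alpha(U)}(t_\alpha)$ and then $\Phi_\alpha$, in every tile. After $\Lambda$, success means $t_\alpha\in[0,1/2)$. On this event the factor $F_\alpha$ in $\Pi$ has become exactly $g_\alpha$, which does not involve the link between the head and the street. In every case, the transformed factor depends only on $t_\alpha$ and on links of that comb.

Next we define a map $T$, which fixes all $t_\alpha$ and does nothing in a failed block. In any other block, take the first tile with $t_\alpha\in[0,1/2)$. Join its head $y_0$ to $y_M=o$ by a self-avoiding path $y_1,\dots,y_M$ in the streets, with $M\le CR$. Then:
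\begin{enumerate}
\item Apply $h^{-1}$ to $y_1$, with $y_0$ passive.
\item For $i=1,\dots,M-1$, apply $h^{-1}$ to $y_{i+1}$ with $y_i$ passive, and then $h$ to $y_i$ with $y_{i+1}$ passive.
\end{enumerate}
By Eq.~\eqref{eq:rule}, the first step removes $\mu(P_{y_1})$ from $\Lambda_*\Pi$. Each later step removes $\mu(P_{y_{i+1}})$ and restores $\mu(P_{y_i})$. The net effect is to remove $\mu(P_o)$.

\begin{prop}\label{prop:ideal}
Let $\Theta=\Lambda^{-1}T^{-1}\Lambda$. The density $\hat q=\Theta_*q_0$ on the extended space has the reweighting factor of Eq.~\eqref{eq:w} and satisfies the bounds in Eq.~\eqref{eq:upper}.
\end{prop}

\begin{proof}
The map $\Lambda$ does not change any $P_o$. By the preceding computation, $\Theta^{-1}$ therefore removes from $\Pi$ the factor $\mu(P_o)$ of each block that does not fail. It preserves the set of successful tiles, and it fixes $P_o$ in each failed block. Thus $\Theta^{-1}$ maps $\Pi/\prod_{\text{failed}}\mu(P_o)$ to $q_0$, which proves Eq.~\eqref{eq:w}.

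For a nonempty set $I$ of blocks, let $q_I=\Pi/\prod_I\mu(P_o)$. This is a probability density by Eq.~\eqref{eq:peel}. For any set $S$ of tiles, Eqs.~\eqref{eq:r} and \eqref{eq:peel} give
\[
  \int\DU\,q_I\prod_{\alpha\in S}r_\alpha=(m/2)^{|S|}.
\]
Under $q_I$, tiles thus succeed independently with probability $m/2$, and blocks fail independently with probability $\varepsilon=(1-m/2)^{k^2}\le e^{-ck^2}$. This holds in particular under $q_0$, and hence under $\hat q$.

Since $w=1/Z$ when no block fails, and since $\mu\ge e^{-2\beta}$,
\[
  \Acc\ge Z^{-1}(1-\varepsilon)^{2B},\qquad \KL\le\log Z+2\beta B\varepsilon .
\]
To bound $1/\ESS=\int pw$, decompose the integral according to the set $I$ of failed blocks, and use $Z\ge1$. If $I$ is empty, the integrand is at most $\hat q$. Otherwise it is at most $(\sup\mu)^{2|I|}q_I$. Therefore
\[
  1/\ESS\le\sum_I\big(\varepsilon\sup\mu^2\big)^{|I|}\le(1+C\beta^d\varepsilon)^B .
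\]
The bounds follow from $B\le\nu$ and $Z-1\le Ce^{-c\nu}\le Ce^{-ck^2}$.
\end{proof}

\section{Proof that local coupling layers suffice}\label{app:aux}

In this appendix $\beta$, $L$, and $k$ are fixed, and all flows act on the input density $q_0$. We say that a sequence of flows \emph{approximates} a given flow if their reweighting factors are uniformly bounded away from zero and infinity, and converge in distribution to its reweighting factor. All three quantities in Eq.~\eqref{eq:quality} then converge.

Attach a uniform variable $t_x\in\mathbb{R}/\mathbb{Z}$ to every register $x$. The variable at $(1,1)$ in tile $\alpha$ is $t_\alpha$, and we call the others \emph{memory}. An \emph{extended gate} is one of the following:
\begin{enumerate}
\item A gate on two plaquettes that are not registers. Its kernel is either fixed, or is $h_\lambda^{\pm1}$ with $\lambda$ a continuous function of one $t_x$ within distance $3$ of the active plaquette.
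\item An update $t_x\to\phi(t_x)$ by a smooth increasing circle diffeomorphism. Its lift to $\mathbb{R}$ may depend continuously, in the $C^1$ topology, on one input within distance $3$. The input is either another register variable or the spectrum of a plaquette that is not a register.
\end{enumerate}
An \emph{extended layer} consists of extended gates whose active sites are at pairwise distance at least $8$. A parallel step with a bounded number of gates per site splits into $C$ extended layers.

\subsection{Making the decisions local}

\begin{lemma}\label{lem:local}
The map $\Theta$ is approximated by flows of at most $CR$ extended layers.
\end{lemma}

\begin{proof}
Every plaquette of a tile is within distance $3$ of a memory site of that tile. Joining memory sites at distance $2$ gives a connected graph, of diameter at most $C\ell$ in a tile and at most $CR$ in a block. A \emph{write} is an update $t_x\to t_x+F(\text{input})$ of a memory variable, with $F$ real and bounded. Writes have Jacobian one. They can add one memory variable to another as long as all values stay in $(-1/4,1/4)$, which we arrange by rescaling. Suppose for now that all memory is initially zero and that $F$ may be discontinuous.

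To implement $\Lambda$, note that $\log r_\alpha$ is a constant plus a sum of terms $\log g_x$, $-\log\mu$, and $\log J$. Each term is a bounded function of the spectrum of one comb plaquette at one stage of $\Phi_\alpha$. Proceed as follows:
\begin{enumerate}
\item Run $\Phi_\alpha$, writing each term to nearby memory when it is available.
\item Sum the terms along a spanning tree into the memory site $(1,3)$.
\item Apply $\phi_r$ to $t_\alpha$. Here $r\in[r_0,1/2]$ is a continuous function of that memory variable, chosen to decode $r_\alpha$.
\item Reverse steps 2 and 1, and then apply $\Phi_\alpha$.
\end{enumerate}
This takes $C\ell$ layers, and its reverse implements $\Lambda^{-1}$.

To implement $T^{-1}$, number the tiles of a block by $\alpha=1,\dots,k^2$ and proceed as follows:
\begin{enumerate}
\item In each tile, write $2^{-\alpha-2}$ to memory if $t_\alpha\in[0,1/2)$.
\item Sum these values along a spanning tree of the block's memory. Undo all writes except those into the root, and copy the total from the root to every memory site.
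\item The total takes finitely many values and determines the path. At each of $CR$ time steps, apply the gates $h_\lambda$ and $h_\lambda^{-1}$ to every ordered pair of adjacent street or head plaquettes in the block. Each gate has its own continuous function $\lambda\in[0,1]$ of a nearby memory variable. On the possible totals, $\lambda$ equals $1$ if $T^{-1}$ calls for that gate at that time, and $0$ otherwise.
\item Reverse steps 2 and 1.
\end{enumerate}

In both routines, step 3 changes only variables that steps 1 and 2 neither read nor update. The memory is therefore restored \emph{exactly}, whatever its initial value and whatever functions $F$ are used in the writes.

We now remove the two provisional assumptions. Each $F$ is continuous outside a closed null set, namely the non-regular spectra or $t_\alpha\in\{0,1/2\}$. Replace it by a continuous function that agrees with it outside the $\eta$-neighborhood of this set. Also, apply a circle diffeomorphism $\chi_\eta$ to each memory variable at the start, and $\chi_\eta^{-1}$ at the end. We choose $\chi_\eta$ so that $\chi_\eta(t)\to0$ for all $t\ne1/2$ as $\eta\to0$.

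Because the memory is restored exactly, the Jacobians of $\chi_\eta$ and $\chi_\eta^{-1}$ cancel. All other Jacobians, as well as $p$ and $q_0$, are bounded above and below independently of $\eta$. For almost every input, the ideal computation avoids the null sets above and applies kernels only to regular matrices. By continuity, the output links and the total Jacobian then converge to those of $\Theta$.
\end{proof}

\subsection{Removing the auxiliary variables}

\begin{lemma}\label{lem:digits}
Every flow of $n$ extended layers is approximated by flows of $n$ ordinary layers with $s=3$.
\end{lemma}

\begin{proof}
For large $K$, encode the register variables as
\[
  t_x^K(U):=K\,a(P_x)\bmod1 ,
\]
which is a continuous function of the spectrum of $P_x$. In every gate, read $t_x^K$ in place of $t_x$. Replace an update $t_x\to\phi(t_x)$, with lift $\tilde\phi$, by a gate on $P_x$ with the radial profile
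\[
  \psi_K(a)=a+K^{-1}\zeta_K(a)\,\big[\tilde\phi(Ka)-Ka\big].
\]
Here $\zeta_K$ is a smooth cutoff with values in $[0,1]$. It vanishes at $0$ and $2\pi$, equals $1$ on $[K^{-1/2},2\pi-K^{-1/2}]$, and satisfies $|\zeta_K'|\le2\sqrt K$. The passive plaquette is any neighbor of $x$ other than the input of the gate. No two registers are adjacent, so no other register is changed. The spacing of the gates ensures that all inputs are frozen, and each extended layer becomes an ordinary layer.

The square bracket is periodic in $Ka$ and uniformly bounded. Therefore
\[
  \psi_K'(a)=1-\zeta_K(a)+\zeta_K(a)\,\tilde\phi'(Ka)+O(K^{-1/2})
\]
is bounded above and below uniformly for large $K$. By Lemma~\ref{lem:radial}, so are the Jacobians, and hence the reweighting factors.

The gate moves a link by $O(1/K)$. If $a(P_x)$ stays in a compact subset of $(0,2\pi)$, then for large $K$ it maps $t_x^K$ to $\phi(t^K_x)$ exactly. By Eq.~\eqref{eq:radial}, its Jacobian is then $\phi'(t_x^K)(1+o(1))$. Induction over the gates gives the following for almost every $(U,t)$: whenever $(U_K,t^K(U_K))\to(U,t)$, the reweighting factor of the ordinary flow with input $U_K$ converges to that of the extended flow with input $(U,t)$.

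It remains to compare the input distributions. Registers share no links, so the vector of values $a(P_x)$ has an absolutely continuous law. By the Riemann--Lebesgue lemma,
\[
  \int\DU\,q_0(U)\,F(U)\,e^{2\pi iK\sum_xn_xa(P_x)}\longrightarrow0
\]
for every continuous $F$ and every nonzero integer vector $(n_x)$. Thus, for $U\sim q_0$, the pair $(U,t^K(U))$ converges in distribution to $(U,t)$ with $t$ uniform and independent of $U$. By Skorokhod's representation theorem this convergence can be realized almost surely, and the reweighting factors converge in distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Produce $q_0$ from the Haar prior in $CR$ layers. Then apply the flow given by Lemmas~\ref{lem:local} and \ref{lem:digits}, choosing first $\eta$ small and then $K$ large. The total depth is at most $CR\le Ck\sqrt\beta$, independently of $\eta$ and $K$. The values of $\Acc$, $\ESS$, and $\KL$ can be made arbitrarily close to those in Proposition~\ref{prop:ideal}, so Eq.~\eqref{eq:upper} holds after doubling $C$.
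\end{proof}

\end{document}
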